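# Sketching Matches Global Training for Shallow ReLU Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sketching replaces the nonconvex training of a neural network by a convex problem over frozen hidden units. It is known to be as accurate as training in the worst case over a smoothness class. In this article, we show that it can be as accurate for every individual target. Let the dimension be fixed, and let the inputs have an unknown density on a cube, bounded above and below. From $m$ samples, a polynomial-time sketching scheme produces a deep rectified linear unit (ReLU) net whose generalization error exceeds that of the best shallow ReLU net with $k$ neurons by at most $k/m$, up to logarithmic factors, for all $k$ at once. This remainder is almost optimal. Nothing is assumed about the regression function, the size of the competing weights, or the separation of the competing neurons. The main tool is a representation theorem for shallow ReLU nets with arbitrary weights. We also show that, under the planted clique conjecture, no polynomial-time scheme has such a guarantee once one neuron is added in a second hidden layer, or once regression is replaced by classification.**

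***Index Terms*— Generalization error, oracle inequality, random sketching, rectified linear unit (ReLU), ridgelets.**

## I. Introduction

SHALLOW ReLU nets are the simplest models in which features are learned from data. In a fixed dimension $d$, a net with $k$ neurons has $O(k)$ parameters, and a global minimizer of the empirical risk generalizes once the sample size $m$ exceeds $k$ by logarithmic factors [2], [3]. Computing that minimizer is another matter. The problem is NP-hard already for $d=2$ [4], and the known exact algorithm takes time $m^{O(dk)}$ [5].

Wang, Zeng, and Lin [1] proposed to avoid this conflict between optimization and learning by random sketching. They draw the inner weights and thresholds in advance and fit the outer weights by least squares. They proved an almost optimal learning rate over Sobolev balls, concluded that sketching preserves the performance of shallow ReLU nets, and asked for similar schemes for deep nets and for classification.

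### A. Motivations

A worst-case rate over a Sobolev ball does not measure what is gained by training a hidden layer. Training moves the neurons to where the particular target needs them. Least squares on a fixed sketch is linear in the outputs, and linear estimators lose a power of $m$ on targets with ridge singularities [6], [7]. The full comparison between sketching and training must therefore be made target by target.

Let $\sigma(t)=\max\{t,0\}$ and

$$\mathcal N_k:=\Big\{a_0+\sum_{i=1}^k a_i\sigma(\theta_i\cdot x-b_i):\ a_i,b_i\in\mathbb R,\ \theta_i\in\mathbb R^d\Big\}.$$

Writing $\mathcal E$ for the generalization error, we look for a polynomial-time estimator $f_D$ with

$$\mathbf E\,\mathcal E(f_D)\le\inf_{g\in\mathcal N_k}\mathcal E(g)+C\,\frac{k\log^Cm}{m}\qquad\text{for all }k. \tag{1}$$

Up to the remainder, such an estimator is as good as every method of training a shallow ReLU net, including exhaustive search. The difficulty is that neurons can be nearly parallel and can cancel with arbitrarily large weights. This rules out a direct use of norm bounds or of the restricted eigenvalue conditions of sparse regression. We obtain (1) in three steps.

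*Step 1:* Rewriting an arbitrary shallow net as a sum of pieces localized on slabs, which removes the large cancellations.

*Step 2:* Constructing one family of frozen units in which every such net is sparse, up to the boundary of the domain.

*Step 3:* Computing sketching probabilities by a few gradient steps on a convex risk, and sampling the units accordingly.

### B. Main Contributions

*1) Methodology:* We give a sketching scheme that reads each sample once, makes $O(\log m)$ gradient steps, and does not need $k$. If the regression function has $k$ neurons, the resulting net has $k\log^{O(1)}m$ weights on average.

*2) Theory:* We prove (1), with leading constant one and for arbitrary bounded outputs, when the input density is bounded above and below on a cube. The result extends to polyhedral domains and Gaussian inputs.

*3) Limits:* Under the planted clique conjecture, the analog of (1) is false for two hidden layers and for classification. Thus, at the level of individual targets, both extensions asked for in [1] are out of reach of polynomial-time algorithms.

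Section II describes the scheme, and Section III states its guarantees. Section IV treats deep nets and classification. The proofs are in Section V, and Section VI concludes.

## II. Random Sketching With Learned Probabilities

Fix $d\ge2$ and let $\mathbb I=[-1,1]^d$. The samples $D=\{(x_i,y_i)\}_{i=1}^m$ are drawn independently from a distribution $\rho$ on $\mathbb I\times[-1,1]$. Put $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $f_\rho$ be the regression function. Our only assumption is that the marginal $\rho_X$ has a density $p$ with

$$0<\mu\le p(x)\le\Lambda,\qquad x\in\mathbb I. \tag{2}$$

The algorithm knows $\mu$ and $\Lambda$ but not $p$. The letter $C$ denotes constants depending only on $d,\mu,\Lambda$, and $\|f\|_2$ refers to Lebesgue measure. We set $L=\log^3m$. We assume that $m$ exceeds a suitable constant, and otherwise the estimator is $0$.

### A. Units for the Representation Theorem

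Let $w_0(t)=\exp(-1/(9-16t^2))$ for $|t|<3/4$ and $w_0(t)=0$ elsewhere. Put $w=w_0/(\sum_{i\in\mathbb Z}w_0(\cdot-i)^2)^{1/2}$. Then $\sum_iw(t-i)^2=1$, and $w=1$ on $[-1/4,1/4]$. A unit is specified by a box, a scale, an inner weight, and a threshold.

*Boxes.* For $\nu\in\mathbb Z^d$, define

$$B=\prod_{l=1}^d[\tanh(\nu_l-1),\tanh(\nu_l+1)],\qquad\chi_B(x)=\prod_{l=1}^dw(\operatorname{artanh}x_l-\nu_l).$$

Then $\sum_B\chi_B^2=1$ in the open cube, and $|B|\asymp e^{-2|\nu|_1}$. Each side of $B$ has length comparable to its distance from $\pm1$. We keep the $O(\log^dm)$ boxes with $m|B|\ge L^2$. The union $\Omega_0$ of the others has volume at most $CL^2m^{-1}\log^dm$. For a kept box, let $z_B$ be the coordinatewise affine map of $B$ onto $\mathbb I$, and let $J_B=\lfloor\log_2(m|B|/L)\rfloor$.

*Inner weights.* For $j\ge1$, let $\Xi_j\subset\mathbb S^{d-1}$ be $2^{-j-1}$-separated and come within $2^{-j}$ of every point of the sphere. For $\xi\in\Xi_j$, put

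$$V_{j,\xi}(\omega)=w\big(4^{j-1}\sin^2\angle(\omega,\xi)\big),\qquad W_{j,\xi}(\omega)=\frac{w(\log_2|\omega|-j)\,V_{j,\xi}(\omega)}{\big(\sum_{\xi'\in\Xi_j}V_{j,\xi'}(\omega)^2\big)^{1/2}}.$$

The denominator is at least one. Let $\Xi_0$ consist of one unit vector, with window $W_0(\omega)=w(\max\{\log_2|\omega|,0\})$. Then

$$\sum_{j=0}^J\sum_{\xi\in\Xi_j}W_{j,\xi}(\omega)^2=W_0(2^{-J}\omega)^2. \tag{3}$$

*Thresholds.* Let $\Theta=\Theta_{j,\xi}$ be a matrix whose first row is $2^j\xi$ and whose other rows form an orthonormal basis of $\xi^\perp$. The function $\widetilde W(\zeta)=W_{j,\xi}(\Theta^\top\zeta)$ is even and supported in $[-4,4]^d$. For $t\in\frac18\mathbb Z^d$, define the real functions

$$\Gamma_{j,\xi}(u)=8^{-d/2}\int\widetilde W(\zeta)e^{2\pi iu\cdot\zeta}d\zeta,\qquad\gamma_{j,\xi,t}(z)=2^{j/2}\,\Gamma_{j,\xi}(\Theta z-t).$$

Let $\mathcal Q$ be the set of $q=(B,j,\xi,t)$ such that $B$ is kept, $0\le j\le J_B$, $\xi\in\Xi_j$, and $t$ is within distance $L$ of $\Theta\mathbb I$. Set

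$$\psi_q(x)=(2^d/|B|)^{1/2}\chi_B(x)\,\gamma_{j,\xi,t}(z_B(x)). \tag{4}$$

Like the trapezoid units of [1], each $\psi_q$ is concentrated on a slab. Lemma 3 provides a deep ReLU net $\phi_q$ with at most $\log^Cm$ weights such that $|\phi_q-\psi_q|\le m^{-d-3}$ on $\mathbb I$. These nets are the frozen units. For $\mathbf c\in\mathbb R^{\mathcal Q}$, write $\Psi\mathbf c=\sum_qc_q\psi_q$ and $\Phi\mathbf c=\sum_qc_q\phi_q$.

### B. Random Sketching Scheme

Let $\pi_1$ be the truncation to $[-1,1]$, and let $\operatorname{soft}_a(t)=\operatorname{sign}(t)\max\{|t|-a,0\}$. With a sufficiently large $C_0=C_0(d,\mu,\Lambda)$, put

$$\lambda=\frac{C_0\log m}{\sqrt m},\quad\tau=\frac{\lambda}{4\Lambda},\quad\varrho=1-\frac{\mu}{2\Lambda},\quad T=\Big\lceil\frac{2\Lambda}{\mu}\log m\Big\rceil.$$

---

**Algorithm 1** Random Sketching With Learned Probabilities

**Input:** The data $D$ and the bounds $\mu,\Lambda$.

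Step 1 (Initialization): Form disjoint batches $D_1,\dots,D_T$ of size $n=\lfloor m/T\rfloor$. Draw independent batches $D_1',\dots,D_T'$ of $n$ uniform points in $\mathbb I$. Set $\mathbf c^0=0$.

Step 2 (Gradient steps): For $\ell=1,\dots,T$, put $f=\pi_1\Phi\mathbf c^{\ell-1}$ and compute, for each $q$,

$$v_q^\ell=\frac2n\sum_{(x,y)\in D_\ell}(f(x)-y)\phi_q(x)+2\mu\Big(c_q^{\ell-1}-\frac{2^d}{n}\sum_{x\in D'_\ell}f(x)\phi_q(x)\Big),$$

$$c_q^\ell=\operatorname{soft}_{\lambda/(2\Lambda)}\big(c_q^{\ell-1}-v_q^\ell/(2\Lambda)\big).$$

Step 3 (Sketching probabilities): Let $\bar{\mathbf c}$ be the average of $\mathbf c^1,\dots,\mathbf c^T$ with weights proportional to $\varrho^{T-\ell}$. Put $r_q=\min\{1,|\bar c_q|/\tau\}$.

Step 4 (Random sketching): Independently for each $q$, set $\tilde c_q=\bar c_q/r_q$ with probability $r_q$, and $\tilde c_q=0$ otherwise.

**Output:** The ReLU net $f_D=\pi_1\Phi\tilde{\mathbf c}$, which has $s_D=\#\{q:\tilde c_q\ne0\}$ units.

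---

The units do not depend on the data and are built in polynomial time. There are $O(m^d)$ of them, so Algorithm 1 then takes $O(m^{d+1}\log^Cm)$ arithmetic operations.

*Remark 1:* The units are redundant, and the least-squares risk is not strongly convex in $\mathbf c$. The second term of $v_q^\ell$ restores strong convexity. The corresponding penalty costs almost nothing at the coefficients of a shallow net, which is why the leading constant in (1) can be one.

*Remark 2:* The estimator competes with $\mathcal N_k$ but does not belong to it, so there is no conflict with [4]. The scheme is meant for fixed $d$, and we make no claim about its practical speed.

### C. Related Work

Frozen hidden layers attain optimal Sobolev rates in [1], [12], and [13], and the deep sketch of [14] covers higher smoothness. These guarantees are worst-case over a class.

Greedy and convex methods [7], [15]–[17] do choose neurons from the data. Their bounds involve the $\ell^1$ norm of the outer weights and decay more slowly than $1/m$. Recovery of a teacher network is proved in [18] under structural conditions on the teacher. The recent algorithms of [19] and [20] are polynomial even in $d$, but they concern Gaussian inputs and positive outer weights. To our knowledge, (1) was not known for any polynomial-time estimator when $d\ge2$, even for uniform inputs and $f_\rho\in\mathcal N_k$.

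The closest earlier work is the ridgelet theory of Candès [6], [8] and Donoho [9]. They showed that a smoothly windowed ridge singularity has a sparse ridgelet expansion. Candès compared such expansions with neural networks under restrictions on the weights, and he proved that thresholding is almost minimax in white noise. Lemma 4 is a version of this sparsity, for a frequency tiling like that of [10]. To reach (1), we also have to handle unrestricted weights, the boundary, an unknown design density, and misspecification with constant one.

Several other tools are borrowed. These are iterative soft thresholding [21], the quadratic penalty used with tight frames [22], the argument for sharp Lasso oracle inequalities [23], and Maurey's sampling method [24]. The random tube in Lemma 1 is related to the use of random projections for atomic measures [25].

## III. Theoretical Behaviors

Our results hold for the larger class $\mathcal G_k\supset\mathcal N_k$ of functions

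$$g=A_0+\sum_{i=1}^kA_i\mathbf 1_{\{h_i>0\}}, \tag{5}$$

where the $A_i$ are affine and the $h_i$ are affine and nonconstant. This class also contains the nets with $k$ threshold neurons.

### A. Representation Capability

Let $Pf=\sum_{q\in\mathcal Q}\langle f,\psi_q\rangle\psi_q$. The first theorem says that each neuron occupies only polylogarithmically many units, however the neurons interact.

*Theorem 1:* Let $1\le k\le m$ and $g\in\mathcal G_k$. There are sets $S\subset\mathcal Q$ and $\Omega\subset\mathbb I$ with

$$|S|\le Ck\log^{7d-2}m,\qquad|\Omega|\le Ckm^{-1}\log^{d+6}m$$

such that

$$\sum_{q\notin S}|\langle g,\psi_q\rangle|+\|g-Pg\|_{L^1(\mathbb I\setminus\Omega)}\le\frac Cm\|g\|_2.$$

The weights of $g$ do not appear in these bounds. The exceptional set $\Omega$ accounts for slabs too thin to be seen with $m$ samples.

### B. Learning Performances

The following theorem is our main result. The expectation is over the data and the randomness of the algorithm.

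*Theorem 2:* Under (2), the output of Algorithm 1 satisfies, for every $k\ge1$,

$$\mathbf E\Big[\mathcal E(f_D)+\frac{s_D}{m}\Big]\le\inf_{g\in\mathcal G_k}\mathcal E(g)+C\,\frac{k\log^{7d}m}{m}. \tag{6}$$

Since $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$, it follows that

$$\mathbf E\|f_D-f_\rho\|_\rho^2+\frac{\mathbf Es_D}{m}\le\inf_{k\ge1}\Big\{\inf_{g\in\mathcal N_k}\|g-f_\rho\|_\rho^2+C\,\frac{k\log^{7d}m}{m}\Big\}.$$

Thus every approximation theorem for fully trained shallow nets yields a learning rate in polynomial time. For example, the rate $k^{-r/d}$ for Sobolev smoothness $r\le(d+3)/2$ [12] gives the rate $m^{-2r/(2r+d)}$ of [1], up to logarithms and without knowledge of $r$. If $f_\rho\in\mathcal N_k$, the error is at most $Ck\log^{7d}m/m$, and the expected number of units is at most $Ck\log^{7d}m$.

Only the logarithmic factor in (6) can be improved. For $3\le k\le m$, take uniform inputs and outputs $\pm1$. Let $f_\rho$ be a sum of $\lfloor k/3\rfloor$ hat functions of the first coordinate, on equal disjoint intervals, with heights $\pm\sqrt{k/m}/C$. Assouad's lemma [26] gives the lower bound $k/(Cm)$ for every estimator.

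Because $p$ need not be continuous, Theorem 2 transfers to other domains.

*Corollary 1:* Let $|y|\le1$, and let $\rho_X$ have a density $p$ on $\mathbb R^d$. Suppose that $R$ given parallelepipeds cover all but mass $\varepsilon$, that no point lies in more than $K$ of them, and that $\sup p\le K\inf p$ on each. Then an estimator computable in time polynomial in $m$ and $R$ satisfies, for all $k\ge1$,

$$\mathbf E\,\mathcal E(f_D)\le\inf_{g\in\mathcal G_k}\mathcal E(g)+C(d,K)\frac{Rk\log^{7d}m}{m}+\varepsilon.$$

We note three cases.

1) A bounded polyhedral domain is a finite union of simplices, and hence, by compactness, of parallelepipeds. So (1) holds for densities bounded above and below on it.
2) If $p$ is within constant factors of the standard Gaussian density, then $O(\log^dm)$ cubes of side $(\log m)^{-1/2}$ cover all but mass $1/m$. So (1) holds again.
3) For densities bounded above and below on a ball, cubes of side $h$ give $R=O(h^{-d})$ and $\varepsilon=O(h)$. The remainder is $O((k\log^{7d}m/m)^{1/(d+1)})$. The required sample size is still almost linear in $k$, but we do not obtain the rate $k/m$.

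## IV. Limits for Deep ReLU Nets and Classification

For $r\ge2$, consider the random $r$-uniform hypergraph on $n'$ vertices in which each edge is present independently with probability $1/2$. Hypothesis $\mathrm{PC}_r$ states that no randomized polynomial-time test detects a clique planted on $\lceil(n')^{1/3}\rceil$ random vertices with both error probabilities tending to zero. For $r=2$, this follows from the planted clique conjecture. For $r\ge3$, it follows from the hypergraph version [27].

*Theorem 3:* Let $2\le r\le d$ and $0<\varepsilon<1$, assume $\mathrm{PC}_r$, and let $\rho_X$ be uniform on $\mathbb I$. There is a $\beta\in(0,1/2)$ such that no polynomial-time algorithm, even if it is given $k$, has expected excess risk $k^{r-\varepsilon}\log^{O(1)}m/m$ on all instances of either of the following problems.

1) Least-squares regression with $f_\rho=a+b\,\sigma(g)$, where $a,b\in\mathbb R$ and $g\in\mathcal N_k$.
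2) Classification under the $0$–$1$ loss, where the labels are $\mathbf 1_{\{g>0\}}$ with $g\in\mathcal N_k$, flipped independently with probability $\beta$.

Here polynomial time includes the evaluation of the estimator. In both problems, empirical risk minimization attains $k\log^{O(1)}m/m$ [2], [3], [28]. So one additional neuron raises the cost of efficient learning from $k$ to essentially at least $k^2$, and to $k^d$ under $\mathrm{PC}_d$. The hard instances are built from the localized approximation of nets with two hidden layers [29]. The reduction follows those for submatrix detection [30], [31].

## V. Proofs

We identify functions that agree almost everywhere. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$, uniformly in all other indices.

### A. Removing Large Weights

For an affine function $u$, write $\|u\|=\sup_{\mathbb I}|u|=|u(0)|+|\nabla u|_1$. Let $\mathbb I_\eta=[-1+\eta,1-\eta]^d$. If $F$ is affine, $Q$ is a box with side lengths $a_l$, and $y^0\in Q$, then rescaling to the unit cube gives

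$$|F(y)|\le C|Q|^{-1/2}\|F\|_{L^2(Q)}\Big(1+\sum_l\frac{|y_l-y_l^0|}{a_l}\Big). \tag{7}$$

*Lemma 1:* Let $g\in\mathcal G_k$ and $0<\eta\le1/2$. There is a $G\in\mathcal G_k$, with coefficients $A_0',\dots,A_k'$ in (5), such that

$$\|g-G\|_{L^1(\mathbb I_\eta)}\le\eta\|g\|_2,\qquad\sum_i\|A_i'\|\le(k/\eta)^C\|g\|_2.$$

*Proof:* Write $M$ for any factor bounded by $(k/\eta)^C$. Reversing a half-space changes only $A_0$ and the sign of one coefficient. We may therefore assume that the hyperplanes $\{h_i=0\}$ are distinct, and orient them freely.

Fix $e\in\{-1,1\}^d$ and put $v=(1-\eta/2)e$. When $\nabla h_i\cdot v\ne0$, let $u_i=h_i/(\nabla h_i\cdot v)$, so that $u_i(x+sv)=u_i(x)+s$.

*A tube in which no two hyperplanes meet.* Let $z_0$ be uniform in $[-\eta/4,\eta/4]^d$, and let $\kappa<1/8$. For a nonzero affine $u$,

$$\mathbf P\{|u(z_0)|\le2\kappa\|u\|\}\le C\kappa/\eta.$$

Indeed, the event is empty if $|\nabla u|_1\le\|u\|/2$. Otherwise, some partial derivative has size at least $\|u\|/(2d)$.

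Apply this to the functions $h_i(\cdot\pm v)$ and $u_i-u_j$, $i\ne j$, of which there are at most $3k^2$. With $\kappa=\eta/(Ck^2)<\eta/4$, we find a cube $Z=z_0+[-\kappa,\kappa]^d$ on which each of them satisfies

$$|u(z)|\ge\kappa\|u\|. \tag{8}$$

The tube $U=\{z+sv:z\in Z,\ |s|\le1\}$ lies in $\mathbb I$. Each $h_i$ has constant sign on each end $Z\pm v$. Call the hyperplane *crossing* if the two signs differ. A noncrossing hyperplane misses $U$.

Number the crossing hyperplanes $1,\dots,n$ so that $1>u_1>\dots>u_n>-1$ on $Z$, which is possible by (8). Write $g=\sum_{i\le n}A_i\mathbf 1_{\{u_i>0\}}+g'$, where $g'$ involves only noncrossing hyperplanes. On $U$, $g'$ equals an affine function $F_0$. Put $F_i=F_0+A_1+\dots+A_i$. Summation by parts gives $g=g_1+(g'-F_0)$, where

$$g_1=F_0\mathbf 1_{\{u_1\le0\}}+\sum_{i=1}^{n-1}F_i\big(\mathbf 1_{\{u_i>0\}}-\mathbf 1_{\{u_{i+1}>0\}}\big)+F_n\mathbf 1_{\{u_n>0\}}. \tag{9}$$

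If $n=0$, we take $g_1=0$ and leave $g$ unchanged.

*Bounds for the terms of (9).* Since $g=F_0$ on $Z-v$ and $g=F_n$ on $Z+v$, (7) gives $\|F_0\|+\|F_n\|\le M\|g\|_2$. It also gives $\|u_i\|\le M$ for $i\le n$.

For $1\le i<n$, let $\delta_i=\|u_i-u_{i+1}\|$, and consider the affine map $X_i(z,s)=z+(s-u_i(z))v$. If $z\in Z$ and $0<s<\kappa\delta_i$, then (8) shows that $X_i(z,s)$ lies in $U$ and that $u_i>0>u_{i+1}$ there. Hence $g=F_i$ at this point, and

$$\int_Z\int_0^{\kappa\delta_i}F_i(X_i(z,s))^2\,ds\,dz\le\int_{-1}^1\int_Zg(z+sv)^2\,dz\,ds\le2\|g\|_2^2.$$

Apply (7) to $F_i\circ X_i$ on $\mathbb R^{d+1}$, and use $x=X_i(x,u_i(x))$. This yields

$$|F_i(x)|\le M\delta_i^{-1/2}\big(1+|u_i(x)|/\delta_i\big)\|g\|_2,\qquad x\in\mathbb I. \tag{10}$$

The $i$th term of the sum in (9) vanishes outside the slab $\{x\in\mathbb I:|u_i(x)|\le\delta_i\}$. This slab has volume at most $C\delta_i$, because $\nabla u_i\cdot v=1$. By (10), the term has $L^2$ norm at most $M\|g\|_2$ and $L^1$ norm at most $M\delta_i^{1/2}\|g\|_2$. In particular, $\|g_1\|_2\le M\|g\|_2$.

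Given $\delta\in(0,1)$, delete the terms with $\delta_i<\delta$. This changes $g_1$ by at most $M\delta^{1/2}\|g\|_2$ in $L^1(\mathbb I)$. By (10), the remaining terms satisfy $\|F_i\|\le M\delta^{-3/2}\|g\|_2$.

*Iteration.* Suppose that $h_i(x)=0$ for some $x\in\mathbb I_\eta$, and that $e_l\partial_lh_i\ge0$ for all $l$. The vectors $z_0+v-x$ and $z_0-v-x$ have sign patterns $e$ and $-e$. Hence $h_i(z_0+v)>0>h_i(z_0-v)$. The hyperplane is therefore crossing and does not occur in $g-g_1$.

Repeat the construction on the remainder $g-g_1$, running through all $2^d$ vectors $e$. Each round multiplies the $L^2$ norm by at most $M$, independently of $\delta$. The last remainder has no hyperplane meeting $\mathbb I_\eta$, so it agrees there with an affine function of norm at most $M\|g\|_2$. Let $G$ be the sum of this affine function and all terms not deleted. It uses only the hyperplanes of $g$. Taking $\delta=(k/\eta)^{-C}$ with $C$ large completes the proof. ■

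### B. Properties of the Units

Call a family of functions *regular* if $\sup|\partial^\alpha f|\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$ and all its members. We use the following standard facts about this Gevrey class [11]. It contains $w$. Such bounds are preserved by products and compositions. Finally, regular functions supported in a fixed cube satisfy

$$|\hat f(\omega)|\le C\exp(-|\omega|^{1/2}/C). \tag{11}$$

*Lemma 2:* The functions $\tilde\chi_B=\chi_B\circ z_B^{-1}$ and $\widetilde W$ are regular. Moreover,

$$|\mathcal Q|\le Cm^d,\qquad\|\psi_q\|_\infty\le C\sqrt{m/L},\qquad\sum_q\langle f,\psi_q\rangle^2\le\|f\|_2^2.$$

Consequently, $\|\Psi\mathbf c\|_2\le\|\mathbf c\|_2$, $\|\psi_q\|_2\le1$, and $0\le P\le I$.

*Proof:* Each side of $B$ has length comparable to its distance from $\pm1$. After rescaling, the $n$th derivative of $\operatorname{artanh}$ is therefore at most $C^nn!$, and $\tilde\chi_B$ is regular.

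For $j\ge1$, only $O(1)$ functions $V_{j,\xi'}$ are nonzero on the support of $W_{j,\xi}$, and all of them have $\sin\angle(\xi,\xi')\le2^{2-j}$. If $\Pi'$ is the projection onto $\xi'^\perp$, then

$$4^j\sin^2\angle(\Theta^\top\zeta,\xi')=|\Pi'\Theta^\top\zeta|^2/|2^{-j}\Theta^\top\zeta|^2.$$

Both matrices on the right have bounded norm, and the denominator lies in $[1/4,4]$ on the support. The radial factor is $w(\log_2|2^{-j}\Theta^\top\zeta|)$. Hence $\widetilde W$ is regular.

A box has at most $C2^{j(d-1)}(2^j+L)L^{d-1}$ indices at scale $j$. Since $L/2\le2^{J_B}\le m|B|/L$, it has at most $C(m|B|)^d$ indices in all. Summing over $B$ bounds $|\mathcal Q|$. The bound on $\|\psi_q\|_\infty$ follows from (4).

The functions $8^{-d/2}e^{2\pi it\cdot\zeta}$, $t\in\frac18\mathbb Z^d$, form an orthonormal basis of $L^2([-4,4]^d)$. By Plancherel's theorem,

$$\sum_{t\in\frac18\mathbb Z^d}\langle F,\gamma_{j,\xi,t}\rangle^2=\int|\hat F|^2W_{j,\xi}^2. \tag{12}$$

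With (3), this shows that the indices of a box $B$ contribute at most $\|\chi_Bf\|_2^2$. Now sum over $B$. ■

*Lemma 3:* For each $q$, a ReLU net $\phi_q$ with at most $\log^Cm$ weights and $\sup_{\mathbb I}|\phi_q-\psi_q|\le m^{-d-3}$ can be computed in polynomial time.

*Proof:* Up to a factor at most $C\sqrt m$, $\psi_q$ is the composition of an affine map with $Y(z,z')=\tilde\chi_B(z)\Gamma_{j,\xi}(z')$. The function $Y$ is regular on $\mathbb R^{2d}$. By (11), it is negligible outside $[-L/2,L/2]^{2d}$.

Let $\beta_a$ be the tensor-product hat functions at the points $a\in L^{-1}\mathbb Z^{2d}\cap[-L,L]^{2d}$. Let $Y_a$ be the Taylor polynomial of $Y$ at $a$ of degree $n-1$, where $n=\lceil\log m\rceil$. On the support of $\beta_a$, we have $|Y-Y_a|\le C^{n+1}n!L^{-n}$, which is negligible. So $Y-\sum_a\beta_aY_a$ is negligible everywhere.

Replacing each centered coordinate in $Y_a$ by its truncation to $[-1,1]$ does not change $\beta_aY_a$. The sum is then a linear combination of at most $\log^Cm$ products, with coefficients at most $C^nn!$. Each product has at most $n+2d$ factors in $[-1,1]$, and each factor is computed by $O(1)$ ReLUs. By [32, Prop. 3], two numbers in $[-2,2]$ can be multiplied to accuracy $e^{-L}$ by a ReLU net with $O(L)$ weights. Using these nets adds a negligible error. Finally, the Taylor coefficients are needed only to accuracy $m^{-C}$, so Riemann sums for the derivatives of $\Gamma_{j,\xi}$ take polynomial time. ■

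*Lemma 4:* Let $G=A\mathbf 1_{\{h>0\}}$ as in (5), with $\|A\|\le1$. There are $S\subset\mathcal Q$ and $\Omega\subset\mathbb I$, with $|S|\le C\log^{7d-2}m$ and $|\Omega|\le Cm^{-1}\log^{d+6}m$, such that $\langle G,\psi_q\rangle$ is negligible for $q\notin S$ and $G-PG$ is negligible on $\mathbb I\setminus\Omega$.

*Proof:* Fix a kept box $B$. In the variable $z=z_B(x)$, the function $\chi_BG$ becomes $F=\varphi\mathbf 1_{\{\theta\cdot z>b\}}$, where $|\theta|=1$ and $\varphi$ is regular and supported in $\mathbb I$.

Put $(B,j,\xi,t)$ in $S$ if $2^j\le2L$, or if for some sign $\epsilon$

$$|\xi-\epsilon\theta|\le8L2^{-j}\quad\text{and}\quad|t_1-\epsilon2^jb|\le(8\sqrt d+1)L. \tag{13}$$

Each box and scale contributes $O(L^{2d-1})$ indices, which gives the bound on $|S|$.

Take an index outside $S$, and let $\gamma=\gamma_{j,\xi,t}$ and $u=\varphi\gamma$. By (11) and $\|\hat\gamma\|_1\le C2^{j/2}$,

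$$|u(z)|\le C2^{j/2}e^{-|\Theta z-t|^{1/2}/C},\qquad|\hat u(\omega)|\le C2^{j/2}e^{-\operatorname{dist}(\omega,\operatorname{supp}W_{j,\xi})^{1/2}/C}. \tag{14}$$

On the support of $W_{j,\xi}$, we have $2^{j-1}\le|\omega|\le2^{j+1}$ and $\sin\angle(\omega,\xi)\le2^{1-j}$.

Suppose that the first inequality of (13) fails for both signs. Then $\sin\angle(\xi,\theta)\ge5L2^{-j}$, so the line $\mathbb R\theta$ is at distance at least $L$ from this support. By (14), $\int|\hat u(s\theta)|ds$ is negligible. But $s\mapsto\hat u(s\theta)$ is the Fourier transform of $b'\mapsto\int_{\theta\cdot z=b'}u$. The latter function is thus uniformly negligible, and it vanishes for $|b'|>\sqrt d$. Integrating over $b'>b$ shows that $\langle F,\gamma\rangle$ is negligible.

Otherwise, for some sign, the first inequality of (13) holds and the second fails. Then $|2^j\xi\cdot z-t_1|\ge L$ for all $z\in\mathbb I$ on one side of $\{\theta\cdot z=b\}$. By (14), the integral of $u$ over that side is negligible. So is $\int u=\hat u(0)$, since $2^{j-1}>L$. Hence the integrals over both sides are negligible. This proves the first assertion.

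The contribution of $B$ to $PG(x)$ is $\chi_B(x)\sum\langle F,\gamma\rangle\gamma(z)$, summed over the indices of $B$. Adding the thresholds $t$ farther than $L$ from $\Theta\mathbb I$ changes this sum negligibly on $\mathbb I$, by (11). By (3) and (12), the completed sum is $K*F$, where $\hat K(\omega)=W_0(2^{-J_B}\omega)^2$.

By (11), the integral of $|K|$ over $\{|z|>L2^{-J_B}\}$ is negligible. So is $K*\varphi-\varphi$, since $\hat K=1$ on $\{|\omega|\le L/2\}$. Therefore $K*F-F$ is negligible wherever $|\theta\cdot z-b|>L2^{-J_B}$. The excluded slab occupies volume at most $CL2^{-J_B}|B|\le CL^2/m$ in $B$.

Let $\Omega$ be the union of $\Omega_0$ and these slabs. Outside $\Omega$, up to a negligible error, $PG$ equals $\sum_B\chi_B^2G=G$. ■

### C. Proof of Theorem 1

Assume $\|g\|_2=1$, and apply Lemma 1 with $\eta=m^{-d-2}$. The resulting $G$ is a sum of $k+1$ terms $A\mathbf 1_{\{h>0\}}$ with $\|A\|\le m^C$, where the affine term uses a half-space containing $\mathbb I$. Let $S$ and $\Omega$ be the unions of the sets that Lemma 4 gives for these terms. They have the stated sizes. A negligible quantity stays negligible after multiplication by $m^C$, so the desired bound holds with $G$ in place of $g$ on the left.

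Every kept box has sides of length at least $1/(Cm)$, and hence lies in $\mathbb I_\eta$. By Lemma 2,

$$\sum_q|\langle g-G,\psi_q\rangle|\le Cm^{d+1/2}\eta\le C/m.$$

Since $\|\psi_q\|_1\le C$, also $\|P(g-G)\|_1\le C/m$. Finally, $\mathbb I\setminus\Omega$ is covered by the kept boxes up to a null set, so $\|g-G\|_{L^1(\mathbb I\setminus\Omega)}\le\eta$. ■

### D. Proof of Theorem 2

It suffices to treat $k\le m$, since the case $k=1$ bounds the left side of (6) by a constant. Fix $g\in\mathcal G_k$. We may assume $\mathcal E(g)\le\mathcal E(0)\le1$, so that $\|g\|_2\le2/\sqrt\mu$. Let $\mathbf c^*=(\langle g,\psi_q\rangle)_q$, take $S$ and $\Omega$ from Theorem 1, and put $\varepsilon_k=k\log^{7d}m/m$.

*1) A strongly convex risk.* Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Then $H'=2\pi_1$, $H(t)\le t^2$, and

$$0\le H(t+s)-H(t)-H'(t)s\le s^2. \tag{15}$$

For $|y|\le1$, one checks that $(y-\pi_1t)^2\le y^2-2yt+H(t)$. Define

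$$\mathcal E_H(f)=\int\big(y^2-2yf(x)+H(f(x))\big)d\rho,$$

$$\mathcal F(f)=\mathcal E_H(f)-\mu\int_{\mathbb I}H(f)\,dx,\qquad\mathcal R(\mathbf c)=\mathcal F(\Psi\mathbf c)+\mu\|\mathbf c\|_2^2.$$

By Lemma 2,

$$\mathcal E(\pi_1\Psi\mathbf c)\le\mathcal E_H(\Psi\mathbf c)\le\mathcal R(\mathbf c). \tag{16}$$

In $\mathcal F$, the function $H(f)$ is integrated against $p-\mu\in[0,\Lambda-\mu]$. Thus (15) and Lemma 2 give

$$\mu\|\mathbf u\|_2^2\le\mathcal R(\mathbf c+\mathbf u)-\mathcal R(\mathbf c)-\nabla\mathcal R(\mathbf c)\cdot\mathbf u\le\Lambda\|\mathbf u\|_2^2. \tag{17}$$

*2) The risk of the competitor.* Put $e=g-Pg$. Since $0\le P\le I$,

$$\|\mathbf c^*\|_2^2=\|g\|_2^2-\langle g,e\rangle\le\|g\|_2^2-\|e\|_2^2.$$

The functional $\mathcal F$ is $4\Lambda$-Lipschitz on $L^1(\mathbb I)$. Also, $\mathcal F(g)+\mu\|g\|_2^2\le\mathcal E(g)$, because $H(t)\le t^2$ and $p\ge\mu$. Theorem 1 gives $\|e\|_1\le|\Omega|^{1/2}\|e\|_2+C/m$. Since $\Psi\mathbf c^*=g-e$, we obtain

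$$\mathcal R(\mathbf c^*)\le\mathcal E(g)+4\Lambda\|e\|_1-\mu\|e\|_2^2\le\mathcal E(g)+\frac{4\Lambda^2|\Omega|}{\mu}+\frac Cm\le\mathcal E(g)+C\varepsilon_k. \tag{18}$$

*3) Accuracy of the gradients.* Each iteration increases $\|\mathbf c^\ell\|_\infty$ by at most $C\sqrt m$. Hence all $\mathbf c^\ell$, and also $\tilde{\mathbf c}$, have $\ell^1$ norm at most $Cm^{d+1}$. By Lemma 3, replacing $\phi_q$ by $\psi_q$ in the formula for $v_q^\ell$, or in $\mathcal E(f_D)$, changes the value by at most $C/m$.

After this replacement, and conditionally on the earlier batches, $v_q^\ell$ is an unbiased estimate of $\partial_q\mathcal R(\mathbf c^{\ell-1})$. Its random part is an average of $n\ge m/(C\log m)$ independent terms, each with variance at most $C$ and size at most $C\sqrt{m/L}$. Apply Bernstein's inequality and a union bound over $q$ and $\ell$. If $C_0$ is large, then with probability at least $1-m^{-d-1}$,

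$$\|\mathbf v^\ell-\nabla\mathcal R(\mathbf c^{\ell-1})\|_\infty\le\lambda/2,\qquad\ell=1,\dots,T. \tag{19}$$

Since $\mathcal E(f_D)\le4$ and $s_D\le Cm^d$, the complementary event contributes at most $C/m$ to (6). Assume (19) from now on.

*4) Convergence.* Write $\mathbf u^\ell=\mathbf c^\ell-\mathbf c^*$. The vector $\mathbf c^\ell$ minimizes

$$\mathbf v^\ell\cdot\mathbf c+\Lambda\|\mathbf c-\mathbf c^{\ell-1}\|_2^2+\lambda\|\mathbf c\|_1.$$

The value at $\mathbf c^*$ exceeds the minimum by at least $\Lambda\|\mathbf u^\ell\|_2^2$. Moreover, (17) gives

$$\mathcal R(\mathbf c^\ell)-\mathcal R(\mathbf c^*)\le\nabla\mathcal R(\mathbf c^{\ell-1})\cdot\mathbf u^\ell+\Lambda\|\mathbf c^\ell-\mathbf c^{\ell-1}\|_2^2-\mu\|\mathbf u^{\ell-1}\|_2^2.$$

Combining these two facts with (19), we get

$$\mathcal R(\mathbf c^\ell)-\mathcal R(\mathbf c^*)+\Lambda\|\mathbf u^\ell\|_2^2\le(\Lambda-\mu)\|\mathbf u^{\ell-1}\|_2^2+\lambda\Big(\|\mathbf c^*\|_1-\|\mathbf c^\ell\|_1+\frac12\|\mathbf u^\ell\|_1\Big).$$

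Split the coordinates into $S$ and $S^c$. The last term is at most

$$\frac{3\lambda}2\|\mathbf u^\ell_S\|_1+\frac{3\lambda}2\|\mathbf c^*_{S^c}\|_1-\frac\lambda2\|\mathbf c^\ell_{S^c}\|_1\le\frac\mu2\|\mathbf u^\ell\|_2^2+\frac{9\lambda^2|S|}{8\mu}+\frac Cm-\frac\lambda2\|\mathbf c^\ell_{S^c}\|_1,$$

where we used Theorem 1. Define the convex function

$$\Delta(\mathbf c)=\mathcal R(\mathbf c)-\mathcal R(\mathbf c^*)+\frac\lambda2\|\mathbf c_{S^c}\|_1,$$

and let $a=\Lambda-\mu/2$. Since $\Lambda-\mu\le\varrho a$ and $\lambda^2|S|\le C\varepsilon_k$,

$$\Delta(\mathbf c^\ell)+a\|\mathbf u^\ell\|_2^2\le\varrho a\|\mathbf u^{\ell-1}\|_2^2+C\varepsilon_k.$$

Multiply by $\varrho^{T-\ell}$ and sum over $\ell$. The squared norms telescope, and $\varrho^T\le1/m$. By convexity,

$$\Delta(\bar{\mathbf c})\le\varrho^Ta\|\mathbf c^*\|_2^2+C\varepsilon_k\le C\varepsilon_k. \tag{20}$$

*5) Random sketching.* Given $\bar{\mathbf c}$, the $\tilde c_q$ are independent, with mean $\bar c_q$ and variance at most $\tau^2r_q$. By (15), (16), and $\|\psi_q\|_\rho^2\le\Lambda$,

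$$\mathbf E\big[\mathcal E(\pi_1\Psi\tilde{\mathbf c})\mid\bar{\mathbf c}\big]\le\mathcal R(\bar{\mathbf c})+\Lambda\tau^2\sum_qr_q.$$

Furthermore, $\mathbf E[s_D\mid\bar{\mathbf c}]=\sum_qr_q\le|S|+\|\bar{\mathbf c}_{S^c}\|_1/\tau$. Since $1/m\le\Lambda\tau^2$ and $2\Lambda\tau=\lambda/2$,

$$\mathbf E\Big[\mathcal E(\pi_1\Psi\tilde{\mathbf c})+\frac{s_D}m\,\Big|\,\bar{\mathbf c}\Big]\le\mathcal R(\mathbf c^*)+\Delta(\bar{\mathbf c})+2\Lambda\tau^2|S|.$$

By (18) and (20), the right side is at most $\mathcal E(g)+C\varepsilon_k$. Together with part 3), this proves (6). ■

### E. Proof of Corollary 1

Let $\Pi_1,\dots,\Pi_R$ be the parallelepipeds, discarding any of mass zero. Put $\omega_i=\mathbf 1_{\Pi_i}/\sum_j\mathbf 1_{\Pi_j}$ on their union and $\omega_i=0$ elsewhere. Let $\alpha_i=\int\omega_ip$.

Assign each sample to group $i$ with probability $\omega_i(x)$. Given its size $m_i$, the group is an independent sample with input density $\omega_ip/\alpha_i$. After an affine map of $\Pi_i$ onto $\mathbb I$, this density satisfies (2) with $\mu=2^{-d}K^{-2}$ and $\Lambda=2^{-d}K^2$.

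The class $\mathcal G_k$ is affine invariant. Theorem 2 therefore gives an estimator $f_i$ whose expected risk on this group exceeds that of any $g\in\mathcal G_k$ by at most $Ck\log^{7d}m/(m_i+1)$. Since $m_i$ is binomial, $\mathbf E[\alpha_i/(m_i+1)]\le1/m$. Set $f_D=\sum_i\omega_if_i$ and apply Jensen's inequality on the union. Outside the union, $f_D=0$ and the loss is at most one. ■

### F. Proof of Theorem 3

Let $t=\lceil6r/\varepsilon\rceil$, $\alpha=2^{-1/t}$, and $\beta=\alpha/(1+\alpha)$. We turn an algorithm with the stated guarantee into a test.

Given a hypergraph on $n'$ vertices, fix $r$ disjoint groups of $n=\lfloor n'/r\rfloor$ vertices. For $l\le r$, divide the $l$th coordinate into $n$ equal intervals, indexed by the $l$th group. This divides $\mathbb I$ into $n^r$ cells, each corresponding to a possible edge.

Put $K=\lceil(n')^{1/3}\rceil$ and $v=(K/(2rn))^r$. Let $\mathcal C$ be the union of the cells all of whose vertices lie in the planted clique, with $\mathcal C=\emptyset$ if there is none. In the planted case, $\rho_X(\mathcal C)\ge v$ with probability $1-o(1)$.

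We attach $t$ bits to each cell by the cloning method of [31]. If the edge is present, all bits are $1$. Otherwise, they are independent Bernoulli($\alpha$) bits conditioned on not all being $1$. Since $\alpha^t=1/2$, the bits of the cells outside $\mathcal C$ are independent Bernoulli($\alpha$) variables, given the clique. Multiply every bit by an independent Bernoulli($1/(1+\alpha)$) variable. The bits are now independent, with mean $\beta$ outside $\mathcal C$ and $1-\beta$ inside.

Draw $m=\lfloor n^{r-\varepsilon/6}\rfloor$ uniform points, and label each by an unused bit of its cell. Some cell runs out of bits with probability at most $n^r(m/n^r)^{t+1}=o(1)$. Up to $o(1)$ in total variation, we thus obtain an independent sample with labels $\mathbf 1_{\mathcal C}$ flipped with probability $\beta$.

For each clique vertex in the $l$th group, take a trapezoid function of $x_l$ supported in its interval, with height one and ramps of width $n^{-r-2}$. Each uses four ReLUs. Let $g$ be their sum minus $r-1$, so that $g\in\mathcal N_k$ with $k=4K$, and $g\le1$. Outside the ramps,

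$$\sigma(g)=\mathbf 1_{\{g-1/2>0\}}=\mathbf 1_{\mathcal C}.$$

The ramps have measure $O(n^{-r-1})$, which is both $o(1/m)$ and $o(v)$. So the sample is within $o(1)$ in total variation of an instance of problem 1), with $f_\rho=\beta+(1-2\beta)\sigma(g)$. The same holds for problem 2), with the net $g-1/2$.

The assumed excess risk is

$$k^{r-\varepsilon}\log^{O(1)}m/m\le vn^{-\varepsilon/6}\log^{O(1)}n=o(v).$$

Let $\hat{\mathcal C}$ be the set where the estimator exceeds $1/2$. In either problem, the pointwise excess risk is at least $(1/2-\beta)^2$ on $\hat{\mathcal C}\triangle\mathcal C$, outside the ramps. By Markov's inequality, $\rho_X(\hat{\mathcal C}\triangle\mathcal C)\le v/4$ with probability $1-o(1)$.

Estimate $\rho_X(\hat{\mathcal C})$ from $n^{2r}$ fresh uniform points, with standard error at most $n^{-r}=o(v)$. Report a clique if the estimate exceeds $v/2$. This test runs in polynomial time and both of its error probabilities tend to zero, contradicting $\mathrm{PC}_r$. ■

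## VI. Conclusion

In fixed dimension and under (2), a random sketch with learned probabilities is as accurate as the best shallow ReLU net of any width, up to an almost optimal remainder. It is computed in polynomial time, and its size adapts to the target. Under the planted clique conjecture, this property is lost with a second hidden layer and in classification. We leave open whether the rate $k/m$ holds on curved domains such as the ball, and whether the lower bound on the density can be dropped.
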